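# Polyhedral or Intractable: Which Local Optimizers Survive Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging locally preconditioned updates biases federated training. The bias is usually explained by saying that the method solves a nearby surrogate problem. We determine when the equilibrium of such a method is tractable at all, for steepest descent in an arbitrary layer norm. This family includes sign descent, layerwise normalization and Muon.

Suppose that the Hessians of at most $N$ clients are within $\delta$ of the identity. For a polyhedral norm, there is a threshold of order $N^{-1/2}$: equilibria take logarithmically many gradient queries below it and nearly exponentially many above it. **For every other norm the threshold is zero**, already with four clients. For Muon, finding an approximate equilibrium of six quadratic clients is PPAD-complete, even with condition numbers arbitrarily close to one. This holds for the Muon variant of FedMIX-P with exact orthogonalization, at every mixing weight, momentum and number of local steps.

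We also show that averaged private, scale-invariant updates can hide the true minimizer from every server optimizer for exponentially many rounds, even when two well-conditioned clients share it.

## 1 Introduction

Federated training increasingly runs optimizers such as Adam or Muon on each client and averages their model changes. Liu [1] asks whether the progress of these optimizers survives the averaging. That paper identifies a coupling between preconditioner mismatch and gradient heterogeneity, and introduces FedMIX-P to control it. Its analysis covers linear positive-definite preconditioners and leaves nonlinear, momentum-based updates open.

It is known that such updates can miss the true optimum. One might still expect a good schedule or server optimizer to bring them to rest at some biased point. We show that this expectation depends on one geometric property of the optimizer.

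Let $\psi$ be a norm on gradients, so that the steepest descent directions for $g$ are the negatives of the elements of $\partial\psi(g)$. With $p_i(x)=x-\nabla f_i(x)$,

$$
0\in\frac1N\sum_i\partial\psi(\nabla f_i(x))
\quad\Longleftrightarrow\quad
x\in\arg\min_v\sum_i\psi\bigl(v-p_i(x)\bigr). \tag{1}
$$

An equilibrium is therefore a median of points that depend on the equilibrium itself. If all Hessians equal the identity, the points are fixed and (1) is a convex program. If the Hessians are within $\delta$ of the identity, the points move at speed at most $\delta$. What matters is how much a median amplifies this motion. For a polyhedral norm the amplification is bounded. For any other norm it is unbounded, and arbitrarily weak couplings can encode a general fixed-point problem.

We prove three results.

- **A classification of all layer norms.** The tolerable curvature perturbation is $\Theta(N^{-1/2})$ for polyhedral norms and zero otherwise (Theorem 1).
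- **Hardness of federated Muon.** Its equilibria encode Nash equilibria. No server optimizer makes FedMIX-P Muon settle in polynomially many rounds on all nearly isotropic convex problems (Theorem 2 and Corollary 3).
- **Loss of the optimum under interpolation.** For private scale-invariant optimizers with arbitrary memory, averaging can erase all usable information about a common minimizer (Theorem 4).

## 2 Related Work

**Bias and surrogate objectives.** Local updates on quadratics minimize a surrogate loss [2], and unequal local work reweights the objective [3]. Wang et al. [4] quantify the bias of local adaptivity under a contraction assumption. Charles and Rush [5] show that federated update fields need not be conservative. Takezawa et al. [6] show that Local Muon can miss stationary points, and they correct it. We study whether an uncorrected method's own equilibrium can be reached by any algorithm.

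**Norm-based optimizers and medians.** Muon [7] and sign descent are instances of steepest descent in a norm [8]. Limitations of Muon on one machine appear in [9, 10]. The link between distributed sign methods and medians is developed in [11]. The instability of the Euclidean median and the stability of the coordinatewise median are known [12], as is the description of medians by intersecting metric segments [13]. Our constructions build on these observations.

**Complexity of equilibria.** We use the Brouwer query lower bounds of [14, 15] and the hardness of polymatrix games [16]. Related hardness is known for constrained nonconvex min-max optimization [17]. In our instances every loss is strongly convex, and the difficulty is created by aggregation. Our positive result combines Hoffman's bound [18] with Nadler's iteration for set-valued contractions [19].

## 3 A Unified Model of Averaged Steepest Descent

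### 3.1 Problem Setup

The model $x=(x_1,\dots,x_B)$ has $B$ layers in $\mathbb R^m$, and $d=mB$. The global loss is $f=N^{-1}\sum_i f_i$. Gradients are exact, and $|\cdot|$ is the Euclidean or Frobenius norm.

Each layer uses a norm $\psi$. The $\ell_1$ norm gives sign descent, the $\ell_2$ norm gives layerwise normalization, and the nuclear norm $\|\cdot\|_*$ gives Muon. A norm is *polyhedral* if its unit ball is a polytope.

### 3.2 Mixing Local and Global Information

Let $\Phi(M)\in\partial\|M\|_*$ be a polar factor of $M$. We take FedMIX-P Muon [1] with exact orthogonalization and no weight decay. Its parameters are $K\ge1$, $\lambda\in[0,1]$ and $\mu\in[0,1)$.

In round $r$, client $i$ starts from the broadcast pair $(X_{i,0},M_{i,0})=(X^r,M^r)$. For $k=1,\dots,K$ it computes $G=\nabla f_i(X_{i,k-1})$ and

$$
\begin{aligned}
M_{i,k}&=\mu M_{i,k-1}+(1-\mu)G,\\
D_{i,k}&=(1-\lambda)\Phi\bigl(\mu M^r+(1-\mu)G\bigr)+\lambda\Phi(M_{i,k}),\\
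X_{i,k}&=X_{i,k-1}-\eta_rD_{i,k}.
\end{aligned}\tag{2}
$$

The server forms $D^r=(NK)^{-1}\sum_{i,k}D_{i,k}$ and $M^{r+1}=N^{-1}\sum_iM_{i,K}$. We let it choose $X^{r+1}$ and $\eta_{r+1}$ by any rule.

A *profile* consists of numbers $0<c_1\le\dots\le c_K\le1$ and weights $w_k\ge0$ with $\sum_kw_k=1$ and $w_1>0$. It defines effective gradients and points

$$
g_{ik}(x)=(1-c_k)\nabla f(x)+c_k\nabla f_i(x),\qquad p_{ik}(x)=x-g_{ik}(x).
$$

The *local profile* has $K=c_1=1$. The profile of (2) is

$$
c_k=1-\mu^k,\qquad w_1=1-\lambda+\lambda/K,\qquad w_k=\lambda/K\quad(k\ge2). \tag{3}
$$

### 3.3 Equilibria and the Median Gap

Define

$$
e_{x,b}(v)=\frac1N\sum_{i,k}w_k\,\psi\bigl(v-p_{ik,b}(x)\bigr),\qquad
E_x(v)=\sum_be_{x,b}(v_b),
$$

$$
\operatorname{gap}(x)=E_x(x)-\min_vE_x(v).
$$

The gap is zero exactly when steepest directions for the effective gradients can be chosen with weighted average zero. We call $x$ an *$\varepsilon$-equilibrium* if $\operatorname{gap}(x)\le\varepsilon$.

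The polar map is discontinuous, so our notion of settling allows small oscillations. A set of rounds of (2) is *$\varepsilon$-settled* if, for one of its broadcast models $X$:

1. all its local iterates are within $\varepsilon$ of $X$;
2. all its broadcast momenta are within $\varepsilon$ of $\nabla f(X)$;
3. some convex combination of its directions $D^r$ has norm at most $\varepsilon$.

For example, any convergent run with $X^{r+1}=X^r-\gamma_rD^r$, $\gamma_r>0$, $\sum_r\gamma_r=\infty$ and $\eta_r\to0$ has such sets for every $\varepsilon>0$.

## 4 Theoretical Analysis

**Assumption A($\delta$) (Nearly isotropic clients).** Each $f_i$ is $C^2$, with $\|\nabla^2f_i(x)-I\|_{\rm op}\le\delta<1$ everywhere. Each layer of $\nabla f_i(0)$ has norm at most one in the dual of $\psi$.

The second condition only fixes a scale. Replacing $f_i(x)$ by $s^2f_i(x/s)$ preserves the Hessian bounds and multiplies gradients and gaps by $s$.

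**Notation.** A *query* at $x$ returns every $\nabla f_i(x)$. Query lower bounds apply to all randomized algorithms that succeed with probability at least $1/2$.

**Theorem 1 (Polyhedral dichotomy).** *Fix a norm $\psi$, use the local profile, and assume A($\delta$).*

*(a) If $\psi$ is polyhedral, there is $\Gamma=\Gamma(\psi)$ such that, for $\delta\le1/(2\Gamma\sqrt N)$, an $\varepsilon$-equilibrium can be found with $O_\psi(\log(2+B/\varepsilon))$ queries.*

*(b) If $\psi$ is not polyhedral, take $N=4$ and any fixed $\delta>0$. There is a constant $C$ such that finding a $B^{-C}$-equilibrium requires $2^{\Omega(B/\log B)}$ queries.*

*(c) There is an absolute constant $C_0$ such that the lower bound in (b) holds for every norm and every fixed odd $N$ when $\delta\ge C_0/\sqrt N$.*

For Muon, one layer suffices and every profile is hard.

**Theorem 2 (Hardness of Muon equilibria).** *Fix a rational profile. Consider six clients satisfying A($\delta$), one $n\times2n$ layer, and the nuclear norm. There are constants $c,C>0$, depending only on the profile, such that the following hold for every constant or inverse-polynomial $\delta>0$.*

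*(a) For explicitly given quadratic clients, finding a $c\delta^3$-equilibrium is PPAD-hard. It is PPAD-complete when $\delta\le1/(8d)$.*

*(b) For smooth clients, finding a $(\delta/n)^C$-equilibrium requires $2^{\Omega(n)}$ queries.*

*In both hard families the global loss is $f(X)=\frac12|X|^2$.*

**Corollary 3 (No server optimizer settles FedMIX-P Muon).** *Fix $K$, rational $\lambda$ and $\mu$, and $\delta>0$. For some inverse-polynomial $\varepsilon(n)$, every server strategy needs $2^{\Omega(n)}$ rounds of (2) to produce an $\varepsilon$-settled set with probability $1/2$, on some instance satisfying A($\delta$). Unless $\mathrm{PPAD}=\mathrm{FP}$, no deterministic polynomial-time implementation does so on all quadratic instances.*

A server could instead use the averaged updates only as information about the true optimum. Call a local optimizer *private and scale-invariant, with reach $\rho$*, if it has three properties.

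1. In each layer, all clients run the same deterministic rule on that layer's history of broadcast values and local gradients.
2. Multiplying the layer's entire gradient history by a positive constant leaves its iterates unchanged.
3. Local iterates stay within $\rho$ of the broadcast value in each layer.

Any number of local steps and any retained state are allowed. With bounded stepsizes and no additive damping or weight decay, examples include Adam with $\beta_1^2<\beta_2$ and Muon with momentum and any fixed Newton–Schulz polynomial.

**Theorem 4 (Averaging hides a common minimizer).** *Fix such an optimizer, an even $B$, and a randomized server that broadcasts arbitrary models and observes only averaged model changes. For every $R$ there are two clients, each $\frac1{100}$-strongly convex and $\frac94$-smooth, with a common minimizer $x^*$, such that the output $\hat x$ after $R$ rounds satisfies*

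$$
\Pr\bigl(|\hat x-x^*|\le|x^*|/2\bigr)\le(2R+1)e^{-cB}.
$$

*Here $c>0$ is absolute. For coordinatewise optimizers one may take $B=d$.*

**Interpretation: why mixing does not suffice.** Shared momentum shrinks the differences between effective gradients by the factors $c_k$. Muon's medians can amplify arbitrarily small differences, so no fixed shrinkage makes its equilibria tractable. Sign descent behaves differently. Scalar medians have $\Gamma=1$, so four clients tolerate $\delta=1/4$ in every dimension.

**Scope of the results.** These are worst-case statements, and averaged gradient descent minimizes all our instances at a linear rate. The algorithm in Theorem 1(a) uses individual gradients. Theorem 2 concerns exact orthogonalization. Theorem 4 allows approximate orthogonalization, but excludes shared optimizer state and reported loss values. None of the results conflicts with the vanishing-$\lambda$ theorem of [1] or with gradient-corrected methods.

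## 5 Conclusion

With a fixed number of clients, averaged steepest descent has tractable equilibria in a neighborhood of the isotropic case exactly when its layer norm is polyhedral. For Muon, arbitrarily small curvature differences turn a convex median problem into a general game, with or without mixing. A polynomial convergence guarantee for federated Muon must therefore accept a residual that does not vanish, change the update, or assume structure beyond strong convexity and Hessian similarity.

## Appendix A. Proof of the Dichotomy

**Cited results.** The appendices use four published facts.

- **F1** [18]. For each matrix $A$ there is $H$ such that $\operatorname{dist}(v,\{u:Au\le b\})\le H\|(Av-b)_+\|_\infty$ whenever that set is nonempty.
- **F2** [14, 15]. There are absolute constants $L_0,\varepsilon_0>0$ such that finding $y$ with $\|G(y)-y\|_\infty\le\varepsilon_0$ takes $2^{\Omega(n)}$ randomized evaluations. Here $G$ ranges over self-maps of $[-\frac14,\frac14]^n$ that are $L_0$-Lipschitz in $\ell_\infty$.
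- **F3** [16]. For some constant $\varepsilon_1>0$, finding an $\varepsilon_1$-Nash equilibrium of a degree-three, two-action polymatrix game with bounded payoffs is PPAD-hard.
- **F4** [20]. For polynomially computable, polynomially continuous self-maps $F$ of a cube, finding $x$ with $|F(x)-x|\le\varepsilon$ is in PPAD.

Fix a smooth odd function $\sigma$ with $\sigma(t)=t$ on $[-\frac12,\frac12]$, $|\sigma|\le1$, $0\le\sigma'\le1$ and bounded $\sigma''$. The hard instances in Appendices A and B meet the normalization in A($\delta$) after a constant rescaling, which we omit.

### A.1 Polyhedral medians are stable

**Lemma A.1.** *Let $\psi$ be polyhedral. There is $\Gamma(\psi)$ such that, for any positive weights $\omega_j$, moving each $p_j$ by at most $\rho$ moves $\arg\min_v\sum_j\omega_j\psi(v-p_j)$ by at most $\Gamma\rho$ in Hausdorff distance.*

*Proof.* Write $\psi(v)=\max_{\ell\in\mathcal L}\langle\ell,v\rangle$ with $\mathcal L$ finite. Interpolate the points linearly as $p_j(t)$, $t\in[0,1]$.

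At a median for time $t$, choose subgradients $U_j$ with $\sum_j\omega_jU_j=0$. Express each $U_j$ as a convex combination, with positive coefficients, of a set $\mathcal L_j\subseteq\mathcal L$. For every $s$ and $v$,

$$
\sum_j\omega_j\psi(v-p_j(s))\ge-\sum_j\omega_j\langle U_j,p_j(s)\rangle .
$$

Equality holds exactly on

$$
\mathcal M(s)=\{v:\langle\ell'-\ell,v-p_j(s)\rangle\le0\ \text{ for all } j,\ \ell\in\mathcal L_j,\ \ell'\in\mathcal L\}.
$$

Thus $\mathcal M(s)$ is the whole median set whenever it is nonempty. The times at which it is nonempty form a closed interval containing $t$, since they are the projection of a polyhedron.

All constraint normals lie in the finite set $\mathcal L-\mathcal L$. After merging constraints with equal normals, F1 shows that $\mathcal M$ is $\Gamma\rho$-Lipschitz on this interval, with $\Gamma$ depending only on $\psi$. There are finitely many choices of $(\mathcal L_j)$, so finitely many such intervals cover $[0,1]$. Summing along them proves the claim. ∎

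*Proof of Theorem 1(a).* Start at $x^0=0$, and let $x_b^{t+1}$ be the minimizer of $e_{x^t,b}$ nearest to $x_b^t$. Each $p_i$ is $\delta$-Lipschitz, so for $t\ge1$ Lemma A.1 gives

$$
|x^{t+1}-x^t|^2\le\Gamma^2\sum_b\max_i|p_{i,b}(x^t)-p_{i,b}(x^{t-1})|^2
\le\Gamma^2N\delta^2|x^t-x^{t-1}|^2 .
$$

Step lengths therefore halve. By the triangle inequality, a median $v$ of points $p_i$ satisfies $\psi(v)\le2\max_i\psi(p_i)$, so $|x^1|=O(\sqrt B)$. Each $E_x$ is $O(\sqrt B)$-Lipschitz, and hence $\operatorname{gap}(x^t)=O(B2^{-t})$. ∎

### A.2 A smooth hard map

**Lemma A.2.** *There is a family of smooth maps $T:\mathbb R^D\to[-1,1]^D$, with $D=O(n\log n)$, and an absolute constant $C$ such that:*

1. *all absolute row and column sums of the Jacobian $T'$ are at most $C$, and $\|\sum_ju_j\nabla^2T_j\|_{\rm op}\le C\|u\|_\infty$;*
2. *the coordinates form two classes, and each $T_j$ depends only on the class not containing $j$;*
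3. *finding $y$ with $\|T(y)-y\|_\infty\le n^{-C}$ takes $2^{\Omega(n)}$ evaluations of $(T,T')$.*

*Proof.* Extend $G$ from F2 to $\mathbb R^n$ by projecting onto the cube. We first smooth it using the standard device of shifted grids, with a small constant mesh $h$.

Let $\chi$ be smooth, $1$-periodic and $[0,1]$-valued. It equals $0$ within $1/(4n+4)$ of the integers, equals $1$ at distance at least $1/(3n+3)$, and has $j$th derivative $O(n^j)$ for $j\le2$. For $k=0,\dots,n$, put

$$
\beta_k(y)=\prod_j\chi\Bigl(\frac{y_j}h-\frac k{n+1}\Bigr).
$$

Let $v_k(y)$ be the center of the cell containing $y$ in the correspondingly shifted grid. Each coordinate gives a factor below one for at most one $k$, so $\sum_k\beta_k\ge1$. Define

$$
\tilde G(y)=\frac{\sum_k\beta_k(y)\,G(v_k(y))}{\sum_k\beta_k(y)} .
$$

This map is smooth because $\beta_k$ vanishes near its cell boundaries. It is within $L_0h$ of $G$, and its first two derivatives are polynomially bounded. Evaluating it and its Jacobian takes $n+1$ evaluations of $G$. Thus approximate fixed points of $\tilde G$ are exponentially hard to find at some constant accuracy.

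Next take an even $J$ and variables $y^1,\dots,y^J\in\mathbb R^n$. Set

$$
T^1=2^{1-J}\tilde G(y^J),\qquad T^{j+1}=\sigma(2y^j)\quad(1\le j<J),
$$

with $\sigma$ applied coordinatewise. A sufficiently large $J=O(\log n)$ gives property 1, and the parity of $j$ gives property 2.

Suppose the residual is at most $\zeta\le2^{-J}/4$. Induction gives

$$
\|y^j-2^{j-J}\tilde G(y^J)\|_\infty\le(2^j-1)\zeta,
$$

with every argument of $\sigma$ in its linear range. Taking $j=J$ proves property 3. ∎

### A.3 Every other norm amplifies

Call a vector $a\ne0$ *round* if there are a linear functional $\ell$ and $c>0$ with $\ell(a)=\psi(a)$ and

$$
\psi(v)-\ell(v)\ge c\,\operatorname{dist}(v,\mathbb Ra)^2/|v|\qquad(v\ne0). \tag{4}
$$

This property depends only on the direction of $a$.

**Lemma A.3.** *A non-polyhedral norm has two round directions at an arbitrarily small positive angle.*

*Proof.* We use the farthest-point argument from Straszewicz's theorem. Let $\mathcal K$ be the unit ball, and let $a\in\mathcal K$ be farthest from some point $o$. For $u\in\mathcal K$,

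$$
2\langle a-u,a-o\rangle\ge|u-a|^2 .
$$

Taking $u=0$ shows that $\langle a,a-o\rangle>0$. Put $\ell(v)=\langle v,a-o\rangle/\langle a,a-o\rangle$. Taking $u=v/\psi(v)$ then gives (4).

The closed convex hull of all such points $a$ is $\mathcal K$. Indeed, as $t\to\infty$, points farthest from $-tw$ attain the maximum of $\langle w,\cdot\rangle$ over $\mathcal K$ in the limit. If $\mathcal K$ is not a polytope, there are therefore infinitely many round directions. Compactness of the sphere finishes the proof. ∎

*Proof of Theorem 1(b).* Choose round vectors $a$ and $a'=a+\theta\nu$, where $a,\nu$ are orthonormal and $\theta>0$ is small. Use one layer for each coordinate of $T$. Any remaining layers receive the loss $\frac12|x_b|^2$. Write $y_b=\langle a,x_b\rangle$ and $z_b=\langle\nu,x_b\rangle$, and set

$$
f_{1,2}=\tfrac12\sum_b|x_b\mp2a|^2,\qquad
f_{3,4}=\tfrac12\sum_b|x_b\mp2a'|^2+\theta\sum_b\sigma(z_b)T_b(y).
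$$

By Lemma A.2, the Hessians are within $C\theta$ of the identity. So $\theta$ can be fixed independently of $B$.

Put $t_b=\sigma'(z_b)T_b(y)$ and $r=T'(y)^\top\sigma(z)$. Then $|t_b|\le1$ and $\|r\|_\infty\le C\min\{1,\|z\|_\infty\}$. The four points in layer $b$ are

$$
\pm2a,\qquad \pm2a'-\theta t_b\nu-\theta r_ba .
$$

If $C\theta\le1$, the segments joining these two pairs cross at $v_b^\circ=(t_b-\theta r_b)a$.

For a segment with endpoints $q\pm2a$, the sum of the two $\psi$-distances is at least $4\psi(a)$, with equality on the segment. Apply (4) to $v-q+2a$ and $q+2a-v$. For bounded $q$, the excess at $v$ is at least

$$
c\,\operatorname{dist}(v,q+\mathbb Ra)^2/(1+|v|).
$$

The same holds for $a'$. Since the two lines cross at a fixed positive angle, $v_b^\circ$ is the median and

$$
e_{x,b}(v)-e_{x,b}(v_b^\circ)\ge c'\,\frac{|v-v_b^\circ|^2}{1+|v-v_b^\circ|},
$$

with $c'$ independent of $B$.

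For small $\varepsilon$, every $\varepsilon$-equilibrium therefore has $|x_b-v_b^\circ|=O(\sqrt\varepsilon)$ in each layer. It follows that $\|z\|_\infty$ and $\|r\|_\infty$ are $O(\sqrt\varepsilon)$ and that $t=T(y)$. Thus $\|y-T(y)\|_\infty=O(\sqrt\varepsilon)$. Each query needs one evaluation of $(T,T')$, so Lemma A.2 gives the bound. ∎

*Proof of Theorem 1(c).* Let $S=(N-1)/2$, which is large because $C_0/\sqrt N<1$. For each coordinate $j$ of $T$, create layers $(j,1),\dots,(j,S)$. Layer $(j,l)$ is *owned* by client $l$ if $j$ is in the first class, and by client $S+l$ otherwise.

Fix a unit vector $a$, and put $\xi_{jl}=\langle a,x_{jl}\rangle$ and $y_j=S^{-1/2}\sum_l\xi_{jl}$. In each layer $b$, give the owner the center $q_{i,b}=0$. Give half of the other clients the center $2a$ and half the center $-2a$. Define

$$
f_i=\tfrac12\sum_b|x_b-q_{i,b}|^2-S^{-1/2}\sum_{(j,l)\text{ owned by }i}\sigma(\xi_{jl})T_j(y).
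$$

The map $x\mapsto y$ is $1$-Lipschitz, and a client owns at most one layer for each $j$. The Hessians are therefore within $C/\sqrt S$ of the identity.

By property 2 of Lemma A.2, the owner's point in layer $(j,l)$ is exactly

$$
v^\circ=S^{-1/2}\sigma'(\xi_{jl})T_j(y)\,a .
$$

The other points are $(\pm2+O(1/S))a$. Pairing them across $v^\circ$ shows that $e_{x,b}(v)-\min e_{x,b}\ge\psi(v-v^\circ)/N$.

At an $\varepsilon$-equilibrium with $\varepsilon$ small, we get $|\xi_{jl}|\le1/2$ and hence $\sigma'(\xi_{jl})=1$. Summing over $l$ gives $\|y-T(y)\|_\infty=O(N^{3/2}\varepsilon)$, and Lemma A.2 applies. ∎

## Appendix B. Hardness of FedMIX-P Muon

### B.1 Six clients encode a game

For $X\in\mathbb R^{n\times2n}$, define $X_b=(y_b,z_b)=(X_{b,2b-1},X_{b,2b})$. We use a map $\tau:\mathbb R^n\to\mathbb R^n$ and a scalar function $s$.

- For part (a), take a game from F3. Player $b$ uses its first action with probability $(1+y_b)/2$, and $\tau_b(y)$ is that action's payoff advantage. This map is affine, and its matrix has bounded absolute row and column sums. Take $s(z)=z$.
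- For part (b), take $\tau(y)=\tilde G(y)-\sigma(y)$ and $s=\sigma$.

For a large constant $L\ge4/c_1$ and a small $\theta>0$, define

$$
\begin{aligned}
f_{1,2}&=\tfrac12|X|^2\mp c_1^{-1}\textstyle\sum_by_b,\\
f_{3,4}&=\tfrac12|X|^2+L\textstyle\sum_by_b\mp\theta\sum_bs(z_b)(1+\tau_b(y)),\\
f_{5,6}&=\tfrac12|X|^2-L\textstyle\sum_by_b\mp\theta\sum_bs(z_b)(1-\tau_b(y)).
\end{aligned}
$$

Their average is $\frac12|X|^2$, so $p_{ik}=c_kp_i$.

Below, $P$ is a bound that may depend on $L$ and may grow from line to line. It is a constant in part (a) and a polynomial in $n$ in part (b). All Hessians are within $\theta P$ of the identity.

**Lemma B.1.** *For each $\zeta>0$ there is $L$ such that, when $\theta P$ is sufficiently small, $\operatorname{gap}(X)\le\theta^3$ implies*

$$
|y_b|\le1+\zeta,\qquad |\tau_b(y)|-\tau_b(y)y_b\le\zeta\qquad\text{for all }b. \tag{5}
$$

*Proof.* **Reduction to planar medians.** Each $p_i(X)$ is supported on the $n$ diagonal $1\times2$ blocks. Its entries in block $b$ are

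$$
(\pm1/c_1,0),\qquad(-L\pm r,\pm\theta\alpha),\qquad(L\mp r,\pm\theta\beta),
$$

where

$$
r=\theta\bigl(\tau'(y)^\top s(z)\bigr)_b,\qquad
\alpha=s'(z_b)(1+\tau_b),\qquad
\beta=s'(z_b)(1-\tau_b).
$$

Testing against block-diagonal matrices with unit rows gives $\|V\|_*\ge\sum_b|V_b|$, with equality when $V$ is block-diagonal. Consequently $X_b$ minimizes

$$
e(v)=\tfrac16\sum_{i,k}w_k|v-c_kp_{i,b}|
$$

to within $\theta^3$.

We also have $|r|\le\theta P$ and $|\alpha|,|\beta|\le P$. In part (b) this holds everywhere. In part (a), comparison with $v=0$ gives

$$
|X_b|\le1+2\max_i|p_{i,b}|\le P+\theta P\max_{b'}|X_{b'}| .
$$

Maximizing over $b$ bounds all the blocks, and the claim follows.

**Confinement.** Let $h(u,v)=\sqrt{u^2+v^2}-u\ge0$, and consider a candidate point $(y',z')$. From its distance to a left point with abscissa $t$, subtract $y'-t$. For a right point, subtract $t-y'$. Each $k$ has three left and three right points, so the subtracted quantities sum to a constant. Thus $e$ is a constant plus a weighted sum of values of $h$, which we call the excess.

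The excess at the origin is at most $\theta^2P$, so the same holds at $X_b$. The first pair at $k=1$ contributes at least $(w_1/6)\,h(1-|y_b|,z_b)$, and

$$
h(1-|y_b|,z_b)\ge\max\Bigl\{2(|y_b|-1),\ \sqrt{1+z_b^2}-1\Bigr\}.
$$

Hence $|y_b|\le1+\theta^2P$ and $|z_b|\le\theta P$ for every $b$. In particular $s'(z_b)=1$, and $|\tau_b|$ is bounded independently of $L$ and $n$.

**Best response.** For $u\ge1$ we have $h(u,v)=v^2/(2u)+O(v^4)$. When $|y'|\le2$ and $|z'|\le\theta P$, the last four clients therefore contribute the excess

$$
\frac16\sum_kw_k\left[\frac{z'^2+c_k^2\theta^2\alpha^2}{c_kL+y'}+\frac{z'^2+c_k^2\theta^2\beta^2}{c_kL-y'}\right]+O(\theta^3P).
$$

The terms containing $z'^2$ are nonnegative. Since $\alpha^2-\beta^2=4\tau_b$, the remaining terms equal

$$
\text{const}-\frac{2\theta^2}{3L^2}\,\tau_by'+O\Bigl(\frac{\theta^2}{L^3}+\theta^3P\Bigr).
$$

Compare $X_b$ with $(\operatorname{sign}\tau_b,0)$. At the latter point the first two clients have zero excess, because $c_k/c_1\ge1$. We obtain

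$$
|\tau_b|-\tau_by_b=O(1/L+\theta P).
$$

Choosing $L$ and then $\theta$ proves (5). ∎

*Proof of Theorem 2.* For part (a), take $\theta$ to be a small constant multiple of $\delta$. At a mixed profile $y$, player $b$ has regret $(|\tau_b|-\tau_by_b)/2$. By (5), clipping $y$ to $[-1,1]^n$ gives an $O(\zeta)$-Nash equilibrium. Hardness follows from F3.

For membership, let $\delta\le1/(8d)$ and define

$$
F(X)=\arg\min_V\bigl\{E_X(V)+t|V|^2\bigr\}\qquad\text{on }[-4d,4d]^d .
$$

Since $|p_{ik}(X)|\le\sqrt d+\delta|X|$, we have $E_X(0)\le2d$. Comparison with zero bounds the nuclear norms of $F(X)$ and of every median by $4d$. Hence $F$ maps the cube to itself, and

$$
\operatorname{gap}(X)\le\sqrt d\,|X-F(X)|+16td^2 .
$$

Replacing $X$ by $X'$ changes $E_X$ uniformly by at most $|X-X'|$. Strong convexity then gives $|F(X)-F(X')|^2=O(|X-X'|/t)$. The ellipsoid method approximates $F$ in polynomial time. For target accuracy $\varepsilon$, take $t=\varepsilon/(32d^2)$ and apply F4.

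For part (b), take $\theta=\delta/\operatorname{poly}(n)$ and $\zeta<1/4$. If $|y_b|>1/2$, then $\tau_b$ has the opposite sign to $y_b$ and magnitude at least $1/4$, contradicting (5). Thus $\|y\|_\infty\le1/2$, and (5) gives $\|\tilde G(y)-y\|_\infty\le2\zeta$. For a small constant $\zeta$, finding such a point requires $2^{\Omega(n)}$ queries. ∎

### B.2 From settled rounds to equilibria

**Lemma B.2.** *Assume A($\delta$) with $\delta\le1/(8d)$, and let $\varepsilon\le1/8$. The center $X$ of an $\varepsilon$-settled set satisfies $\operatorname{gap}(X)\le24d\varepsilon$ for the profile (3).*

*Proof.* Each argument of $\Phi$ in (2) is within $2\varepsilon$ of the corresponding $g_{ik}(X)$, with $k=1$ for the reference branch. Its polar factor $U$ therefore satisfies $\|U\|_{\rm op}\le1$ and

$$
\langle U,g_{ik}\rangle\ge\|g_{ik}\|_*-4\sqrt d\,\varepsilon .
$$

Average over clients, branches and rounds, using the convex combination in the definition of settling. For every $V$,

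$$
E_X(V)\ge E_X(X)-4\sqrt d\,\varepsilon-\varepsilon|V-X| .
$$

Write $E=E_X(X)$. A minimizer $V$ has $|V-X|\le2E$, so $\operatorname{gap}(X)\le4\sqrt d\,\varepsilon+2\varepsilon E$.

Also $|X|\le E+\sqrt d+\delta|X|$, so $|X|\le2(E+\sqrt d)$. It follows that

$$
\min E_X\le E_X(0)\le\sqrt d\,(\sqrt d+\delta|X|)\le2d+E/2 .
$$

Thus $E\le2\operatorname{gap}(X)+4d$. Substituting proves the lemma. ∎

*Proof of Corollary 3.* Use the instances of Theorem 2 with $\min\{\delta,1/(8d)\}$ in place of $\delta$. By Lemma B.2, an $\varepsilon$-settled set with sufficiently small inverse-polynomial $\varepsilon$ contains a broadcast model satisfying (5).

Simulate the run and test each broadcast model for (5). In the smooth case, a round costs $O(Kn)$ evaluations of $G$, so F2 gives the round lower bound. In the quadratic case, a polynomial-time run would solve the problem in F3. ∎

## Appendix C. Hiding a Common Minimizer

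*Proof of Theorem 4.* Rescale the variables so that $\rho\le1/50$.

**Construction.** Fix a unit vector $a\in\mathbb R^m$ and group the layers into pairs. Put $s_b=1$ on the first layer of each pair and $s_b=-1$ on the second. Draw an independent uniform sign for each pair, and call it $u_b$ on both layers. For clients $i\in\{+1,-1\}$, define

$$
q_{i,b}=is_ba,\qquad h_{i,b}=1+\tfrac12is_bu_b,\qquad x_b^*=4u_ba,\qquad v_i=x^*-q_i .
$$

Use the inner product $\langle x,x'\rangle_i=\sum_bh_{i,b}\langle x_b,x_b'\rangle$. In each pair, $(h_{i,b},v_{i,b})$ takes the values $(\frac32,3u_ba)$ and $(\frac12,5u_ba)$. Hence $|v_i|_i^2=13B$ and $\langle q_i,v_i\rangle_i=B$. Set

$$
\phi_i(x)=B+2\langle x-q_i,v_i\rangle_i-\frac{|x-q_i|_i^2}{100},
$$

$$
f_i(x)=\tfrac12|x-q_i|_i^2-\tfrac\gamma2\,\phi_i(x)_+^2,\qquad
\gamma=\frac1{1.98\cdot26.87\,B}.
$$

**Conditioning and the minimizer.** Take derivatives in client $i$'s inner product. At $x^*$ we have $\phi_i=26.87B$ and $\nabla\phi_i=1.98v_i$, so $\nabla f_i(x^*)=0$.

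Direct expansion gives

$$
|\nabla\phi_i|_i^2=52.04B-\phi_i/25 ,
$$

and in particular $\phi_i\le1301B$. Where $\phi_i<0$ the Hessian is the identity. Where $\phi_i>0$ it is

$$
(1+\gamma\phi_i/50)\,I-\gamma\,\nabla\phi_i\otimes\nabla\phi_i ,
$$

whose eigenvalues lie in $[1/50,3/2]$. The gradient is continuous across the boundary. Since $h_{i,b}\in[\frac12,\frac32]$, each $f_i$ is $\frac1{100}$-strongly convex and $\frac94$-smooth in the Euclidean norm, with minimizer $x^*$.

**A fixed broadcast misses the modified region.** Fix $\xi$ independently of $u$. If every layer of $x$ is within $1/50$ of that of $\xi$, then

$$
2\langle x-\xi,v_i\rangle_i\le0.18B,\qquad |x-q_i|_i^2\ge|\xi|^2/4-B .
$$

Therefore

$$
\phi_i(x)\le2\langle\xi,v_i\rangle_i-B/2-|\xi|^2/400 .
$$

We have $h_{i,b}v_{i,b}=(\frac72u_b+is_b)a$. The part containing $s_b$ is not centered, so we also swap the two signs $s_b$ within each pair, independently with probability $1/2$. All the identities above remain valid, and we take $\xi$ independent of these swaps as well.

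Now $\langle\xi,v_i\rangle_i$ is a sum of independent centered terms, one per pair, whose squared bounds sum to $O(|\xi|^2)$. Since $B/2+|\xi|^2/400\ge2|\xi|\sqrt{B/800}$, Hoeffding's inequality shows that $\phi_i<0$ on the whole neighborhood of $\xi$, except with probability $e^{-cB}$.

**Coupling.** Fix the server's randomness. Consider a reference run in which the two clients have losses $\frac12|x_b-a|^2$ and $\frac12|x_b+a|^2$ in every layer. Its broadcasts and output are independent of $(s,u)$.

Except with probability $2Re^{-cB}$, both functions $\phi_i$ are negative near all the reference broadcasts. There, client $i$ has layer gradient $h_{i,b}(x_b-is_ba)$. This is a fixed positive multiple of one reference gradient. By scale invariance and induction over rounds, the real trajectories in each layer are the reference trajectories, possibly with the two clients exchanged. The server therefore sees the same averages and returns the reference output.

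Finally, $|\hat x-x^*|\le|x^*|/2$ requires the cosine of the angle between $\hat x$ and $x^*$ to be at least $\sqrt3/2$. For a fixed $\hat x$, Hoeffding's inequality bounds the probability of this event by $e^{-cB}$. Averaging over the server's randomness and then fixing $(s,u)$ proves the theorem. ∎
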